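\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

\begin{document}
\title[Containment distances and symmetric cones]{Containment distances for self-concordant barriers\\ agree only on symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lim, Sepulchre, and Ye compare positive definite matrices of different dimensions by showing that two point-to-set distances, both defined by containment of ellipsoids, are equal. The two distances make sense on any proper convex cone with the Riemannian metric of any self-concordant barrier. We show that they agree for all pairs of points if and only if the cone is symmetric and the barrier, apart from its terms on half-line factors, is a weighted sum of log-determinants. In particular, the equality holds within a linear space of Hermitian matrices containing the identity if and only if that space is closed under squaring.
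\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Hessian of $-\log\det$ is a Riemannian metric on the cone $\mathbb{S}^n_{++}$ of positive definite matrices, and its distance is
\[
\delta_2(A,B)=\Bigl[\sum\nolimits_{j=1}^n\log^2\lambda_j(A^{-1}B)\Bigr]^{1/2}.
\]
Let $m\le n$, $A\in\mathbb{S}^m_{++}$, and $B\in\mathbb{S}^n_{++}$, and write $B_{11}$ for the leading $m\times m$ block of $B$. Lim, Sepulchre, and Ye \cite{LSY} proved that
\begin{equation}\label{eq:LSY}
\inf\{\delta_2(A,H): H\in\mathbb{S}^m_{++},\ B_{11}\preceq H\}=\inf\{\delta_2(B,G): G\in\mathbb{S}^n_{++},\ G_{11}\preceq A\}.
\end{equation}
In terms of ellipsoids, shrinking the first until it fits in the second costs exactly as much as enlarging the second until it holds the first. This is not obvious even for $m=n$.

The construction was modeled on one for subspaces \cite{YL}. Analogues of \eqref{eq:LSY} are now known for probability measures \cite{CL}, for several matrix divergences \cite{LY}, and for Wasserstein projections in the convex order \cite{ACJ,AJ}. We will ask instead what \eqref{eq:LSY} says about the \emph{cone}. The function $-\log\det$ is the basic example of a self-concordant barrier. Every proper convex cone has such barriers \cite{NN}, and each barrier defines a Riemannian distance \cite{NT02}. The cone also has a partial order, and the faces of its dual provide the analogues of $B\mapsto B_{11}$. So both sides of \eqref{eq:LSY} are defined for polyhedral cones, nonnegative polynomials, copositive matrices, and positive definite Toeplitz matrices. When are they equal? Our answer is the following.
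\begin{quote}
\emph{For a proper cone with a self-concordant barrier, the cost of shrinking always equals the cost of enlarging if and only if the cone is symmetric and the barrier is a sum over its irreducible factors, each factor other than a half-line contributing a multiple of its log-determinant. It suffices to test either the case of equal dimensions or the cases of unequal dimensions.}
\end{quote}

Symmetric cones, those that are both homogeneous and self-dual, have many characterizations. The Koecher--Vinberg theorem identifies them with the cones of squares of Euclidean Jordan algebras \cite{FK}. They are the cones that carry self-scaled barriers \cite{NT97,Guler}, which are classified in \cite{HG}, and Hildebrand \cite{Hildebrand} obtains Jordan algebras from Hessian metrics whose potentials have parallel third derivative. The characterizations closest to ours involve the partial order. Kai \cite{Kai} showed that a homogeneous cone is symmetric if and only if Vinberg's $*$-map reverses order. Walsh \cite{Walsh} showed that a proper cone is symmetric if and only if its interior has an order anti-automorphism that is homogeneous of degree $-1$.

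Our hypothesis is only an equality between two numbers. It supplies no automorphism or order-reversing map, and we do not assume that the cone is homogeneous or that the barrier is logarithmically homogeneous. The proof instead uses the change of dimension in \eqref{eq:LSY}. We show that the equality forces an analogue of the Schur complement to exist on every exposed face of the dual cone, and this permits an induction on dimension. The induction examines faces that contain two given extreme rays, an idea that goes back to Alfsen and Shultz \cite{AS}.

\subsection*{Notations and terminologies}

Throughout, $V$ is a finite-dimensional real vector space and $\langle p,x\rangle$ is the pairing of $p\in V^*$ with $x\in V$. A cone $K\subseteq V$ is \emph{proper} if it is closed and convex, spans $V$, and contains no line. Its dual is $K^*=\{p:\langle p,x\rangle\ge0\text{ for all }x\in K\}$, and $x\preceq y$ means $y-x\in K$. The relative interior of a convex set $C$ is written $C^\circ$. An \emph{extreme vector} is a nonzero vector on an extreme ray. $\mathbb{S}^n$ denotes the real symmetric or complex Hermitian $n\times n$ matrices, and $\mathbb{S}^n_+$ the positive semidefinite ones.

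\section{Barriers and symmetric cones}\label{sec:bar}

We collect here the standard facts on which the proof relies. Let $D\subseteq V$ be an open convex set containing no line, and let $F\in C^3(D)$ have positive definite Hessian. For $h\in V$ and $p,q\in V^*$ put
\[
\|h\|_x=F''(x)[h,h]^{1/2},\qquad \langle p,q\rangle_x^*=\langle p,F''(x)^{-1}q\rangle,\qquad \|p\|_x^*=(\langle p,p\rangle_x^*)^{1/2}.
\]
We write $\delta_F$ for the resulting Riemannian distance. The function $F$ is \emph{self-concordant} if it tends to $\infty$ at each boundary point of $D$ and $|F'''(x)[h,h,h]|\le2\|h\|_x^3$. It is a self-concordant barrier, or simply a \emph{barrier}, if in addition $\nu\coloneqq\sup_x(\|F'(x)\|_x^*)^2$ is finite. The restriction of a barrier to an affine subspace meeting $D$ is again a barrier. The following results are in \cite[Chapter~2 and Appendix~1]{NN}.

\begin{theorem}[Nesterov--Nemirovskii]\label{thm:NN}
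Let $F$ be a barrier on $D$, let $R$ be the recession cone of $\overline D$, and let $x\in D$.
\begin{enumerate}[\upshape (a)]
\item $|F'''(x)[h,k,l]|\le2\|h\|_x\|k\|_x\|l\|_x$. If $\|h\|_x\le1$, then $x\pm h\in\overline D$.
\item $\langle F'(x),z-x\rangle\le\nu$ for $z\in\overline D$, and $\|u\|_x\le-\langle F'(x),u\rangle$ for $u\in R$.
\item $-F'$ is a diffeomorphism from $D$ onto $(R^*)^\circ$. On that set the conjugate
\[
F_*(s)=\sup\nolimits_{z\in D}\bigl(-\langle s,z\rangle-F(z)\bigr)
\]
is self-concordant. If $s=-F'(x)$, then $F_*'(s)=-x$ and $F_*''(s)=F''(x)^{-1}$.
\end{enumerate}
\end{theorem}

By a barrier on a proper cone $K$ we mean a barrier on $K^\circ$.

\begin{lemma}\label{lem:cone}
Let $F$ be a barrier on a proper cone $K$. For $x\in K^\circ$, $h\in V$, and $t>0$,
\begin{gather}
\|x\|_x\le-\langle F'(x),x\rangle\le\nu,\label{eq:nu}\\
\nu^{-1}\|h\|_x\le t\|h\|_{tx}\le\nu\|h\|_x.\label{eq:scale}
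\end{gather}
Moreover, $\delta_F$ is complete, $F_*$ is a barrier on $K^*$, and $F'(tx)\to0$ as $t\to\infty$. In particular, two barriers on $K$ with the same Hessian differ by a constant.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:NN}(b) gives \eqref{eq:nu}. Let $\mu_x(h)$ be the least $\mu\ge0$ with $\mu x\pm h\in K$. Then $\mu_x(h)\le\|h\|_x$ by Theorem~\ref{thm:NN}(a). If $x\pm h\in K$, then
\[
2\|h\|_x\le\|x+h\|_x+\|x-h\|_x\le-2\langle F'(x),x\rangle\le2\nu,
\]
so $\|h\|_x\le\nu\mu_x(h)$ for all $h$. Since $t\mu_{tx}=\mu_x$, we obtain \eqref{eq:scale}.

As $\mu_z\le\|\cdot\|_z$ at every $z$, a curve of length $\ell$ starting at $x$ stays in the compact set $\{z:e^{-\ell}x\preceq z\preceq e^\ell x\}\subseteq K^\circ$. This gives completeness. The local norm of $F_*'(s)=-x$ is $\|x\|_x\le\nu$, so $F_*$ is a barrier. Finally, $-F'(tx)\in K^*$ and $\langle-F'(tx),x\rangle\le\nu/t$, so $F'(tx)\to0$.
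\end{proof}

A \emph{Euclidean Jordan algebra} is an inner product space with a commutative product and a unit $e$ such that the multiplication operators $L(a)$ are self-adjoint and $L(a)$ commutes with $L(a^2)$. Its quadratic representation is $P(a)=2L(a)^2-L(a^2)$. For the next theorem see \cite[Chapters~II and~III]{FK}, together with \cite{NT02} for the distance and \cite{Hirzebruch} for the monotonicity of eigenvalues.

\begin{theorem}[Symmetric cones]\label{thm:jordan}
The symmetric cones are the cones of squares of Euclidean Jordan algebras, and the irreducible ones correspond to simple algebras.
\begin{enumerate}[\upshape (a)]
\item The interior of the cone of squares is the component of $e$ in $\{x:\det P(x)\ne0\}$. On it, $x^{-1}=P(x)^{-1}x$ is the gradient of $\sum_ic_i\log\det x_i$, where the $x_i$ are the components of $x$ in the simple ideals and the constants $c_i>0$ depend on the inner product.
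\item Let $K$ be irreducible and $F=-c\log\det$. With respect to the trace form, $K^*=K$ and $F''(x)^{-1}=c^{-1}P(x)$. The maps $P(x)$, $x\in K^\circ$, are order automorphisms and isometries of $K^\circ$. Inversion is an order-reversing isometry. The ordered eigenvalues $\lambda_j(z)$ are monotone in $z$, and $\delta_F(e,z)^2=c\sum_j\log^2\lambda_j(z)$.
\end{enumerate}
\end{theorem}

\begin{definition}
Let $F$ be a barrier on a proper cone $K$. The pair $(K,F)$ is \emph{standard} if $K=K_1\times\dots\times K_l$ with each $K_i$ an irreducible symmetric cone, and $F(x)=\sum_iF_i(x_i)$, where $F_i=-c_i\log\det+\mathrm{const}$ if $\dim K_i>1$ and $F_i$ is any barrier if $K_i$ is a half-line.
\end{definition}

\begin{lemma}\label{lem:standard}
Let $(K,F)$ be standard and $\dim K\ge2$.
\begin{enumerate}[\upshape (a)]
\item If $p,q$ are nonproportional extreme vectors of $K^*$, then either $\langle p,q\rangle_x^*=0$ for all $x$, or both $\langle p,q\rangle_x^*$ and $\langle p,p\rangle_x^*$ are quadratic forms in $x$.
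\item For each $x\in K^\circ$, the cone $K^*$ contains two vectors orthonormal for $\langle\cdot,\cdot\rangle_x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each extreme vector lies in one factor $K_i^*$, and different factors are orthogonal. A factor containing both $p$ and $q$ is not a half-line, so its inverse Hessian is $c_i^{-1}P(x_i)$. This proves (a), and also (b) if there are at least two factors. If there is only one, normalize $P(x^{-1/2})e_1$ and $P(x^{-1/2})e_2$, where $e_1,e_2$ are nonzero orthogonal idempotents.
\end{proof}

\section{Containment in cones of different dimensions}\label{sec:contain}

To pose our question we need a substitute for the principal submatrix. An \emph{exposed face} of $K^*$ is a set $E=K^*\cap u^\perp$ with $u\in K$. We call it \emph{nontrivial} if it is neither $\{0\}$ nor $K^*$. Let $E\ne\{0\}$ be an exposed face and let $W$ be its span. Then $E$ is a proper cone in $W$, and we denote its dual by $K_E\subseteq W^*$. The \emph{compression} to $E$ is the linear surjection
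\[
\pi:V\to W^*,\qquad \langle p,\pi(x)\rangle=\langle p,x\rangle\quad\text{for all }p\in W.
\]
The dual of $\pi(K)$ is $K^*\cap W=E$. Hence the closure of $\pi(K)$ is $K_E$, and $\pi(K^\circ)=K_E^\circ$. We order $W^*$ by $K_E$.

For $a\in K_E^\circ$ and $b\in K^\circ$, the role of the ellipsoids is played by the compact convex sets
\[
\mathcal{C}_a=\{p\in E:\langle p,a\rangle\le1\},\qquad \mathcal{C}_b=\{p\in K^*:\langle p,b\rangle\le1\}.
\]

\begin{lemma}
$\mathcal{C}_a\subseteq\mathcal{C}_b$ if and only if $\pi(b)\preceq a$.
\end{lemma}
\begin{proof}
By scaling $p$, both conditions say that $\langle p,b\rangle\le\langle p,a\rangle$ for every $p\in E$.
\end{proof}

For example, let $K=K^*=\mathbb{S}^n_+$ and let $E$ consist of the matrices in $K^*$ supported on the leading $m\times m$ block. Then $K_E=\mathbb{S}^m_+$ and $\pi(B)=B_{11}$. A vector $v$ lies in the ellipsoid of $B$ exactly when $vv^*\in\mathcal{C}_B$.

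\section{Geometric distance in cones of different dimensions}\label{sec:main}

The two sets in \eqref{eq:LSY} now have evident counterparts, for which we keep the notation of \cite{LSY}.

\begin{definition}
Let $E\ne\{0\}$ be an exposed face of $K^*$. For $a\in K_E^\circ$ and $b\in K^\circ$, put
\[
\Omega_+(a)\coloneqq\{z\in K^\circ:\pi(z)\preceq a\},\qquad \Omega_-(b)\coloneqq\{y\in K_E^\circ:\pi(b)\preceq y\}.
\]
\end{definition}

The case of equal dimensions is $E=K^*$, for which $K_E=K$ and $\pi$ is the identity.

\begin{theorem}\label{thm:main}
Let $F$ be a self-concordant barrier on a proper cone $K$. The following are equivalent.
\begin{enumerate}[\upshape (i)]
\item For $E=K^*$ and all $a,b\in K^\circ$,
\begin{equation}\label{eq:same}
\delta_F\bigl(a,\Omega_-(b)\bigr)=\delta_F\bigl(b,\Omega_+(a)\bigr).
\end{equation}
\item For every nontrivial exposed face $E$ of $K^*$ there is a distance $d_E$ on $K_E^\circ$ such that, for all $a\in K_E^\circ$ and $b\in K^\circ$,
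\begin{equation}\label{eq:different}
d_E\bigl(a,\Omega_-(b)\bigr)=\delta_F\bigl(b,\Omega_+(a)\bigr).
\end{equation}
\item For all $x\in K^\circ$, $u\in K$, and $p\in K^*$,
\begin{equation}\label{eq:C}
\langle p,u\rangle=0\quad\Longrightarrow\quad\|p\|^*_{x+u}=\|p\|^*_x.
\end{equation}
\item The pair $(K,F)$ is standard.
\end{enumerate}
\end{theorem}

When these conditions hold, the common value has a closed form extending that of \cite{LSY}.

\begin{proposition}\label{prop:formula}
Let $(K,F)$ be standard and let $E\ne\{0\}$ be an exposed face of $K^*$. Then \eqref{eq:different} holds with $d_E=\delta_{F_E}$ for a barrier $F_E$ such that $(K_E,F_E)$ is standard. The square of the common value is a sum over the factors of $K_E$. If $a_i$ and $b_i$ are the components of $a$ and $\pi(b)$, then a factor with barrier $-c_i\log\det$ contributes
\[
c_i\sum\nolimits_j\max\bigl\{0,\log\lambda_j\bigl(P(a_i^{-1/2})b_i\bigr)\bigr\}^2,
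\]
and a half-line with barrier $f$ contributes $\max\{0,\int_{a_i}^{b_i}\sqrt{f''(t)}\,dt\}^2$.
\end{proposition}

The proofs are in Section~\ref{sec:proof}. We first record two consequences and discuss the hypotheses.

A barrier is \emph{logarithmically homogeneous} if $F(tx)=F(x)-\nu\log t$. In a standard pair with this property the half-line terms are logarithms as well. The resulting barriers $-\sum_ic_i\log\det x_i+\mathrm{const}$ are exactly the self-scaled ones \cite{HG}. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}
A proper cone is symmetric if and only if it has a self-concordant barrier satisfying \eqref{eq:same} for all $a,b$. A logarithmically homogeneous self-concordant barrier satisfies \eqref{eq:same} for all $a,b$ if and only if it is self-scaled.
\end{corollary}

For instance, the equality fails for every barrier on every nonsimplicial polyhedral cone. The second consequence concerns $\delta_2$ itself, when all the matrices involved must have a prescribed linear structure.

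\begin{corollary}\label{cor:structured}
Let $\mathcal{L}\subseteq\mathbb{S}^n$ be a real linear subspace containing $I$, and put $\mathcal{L}_{++}=\mathcal{L}\cap\mathbb{S}^n_{++}$. The following are equivalent.
\begin{enumerate}[\upshape (a)]
\item For all $A,B\in\mathcal{L}_{++}$,
\[
\inf\{\delta_2(A,H):H\in\mathcal{L}_{++},\ B\preceq H\}=\inf\{\delta_2(B,G):G\in\mathcal{L}_{++},\ G\preceq A\}.
\]
\item The pair $(\mathcal{L}\cap\mathbb{S}^n_+,-\log\det)$ is standard.
\item $A^2\in\mathcal{L}$ for every $A\in\mathcal{L}$.
\end{enumerate}
\end{corollary}

So the equality holds for circulant matrices, and for $n\ge3$ it fails for Toeplitz matrices and for tridiagonal matrices.

Three natural weakenings of the hypotheses of Theorem~\ref{thm:main} are not possible. First, \eqref{eq:same} cannot be relaxed to ``$\le$''. For $F=-\log\det$ on any $K=\mathcal{L}\cap\mathbb{S}^n_+$, translation by an element of $K$ does not increase the Hessian, and so does not increase distances. If $z\in\Omega_+(a)$, then $b+a-z\in\Omega_-(b)$ and $\delta_F(a,b+a-z)\le\delta_F(z,b)$. Thus ``$\le$'' holds for all such cones.

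Second, it is not enough to require \eqref{eq:different} for one-dimensional faces, the analogue of $m=1$. Let $K^*$ be the cone of tridiagonal matrices in $\mathbb{S}^n_+$ with $n\ge3$, and let $F_*=-\log\det$. By Cholesky factorization, each extreme vector $p$ of $K^*$ has rank one. So with $s=-F'(x)$,
\[
(\|p\|_x^*)^2=\tr(s^{-1}ps^{-1}p)=\bigl(\tr(s^{-1}p)\bigr)^2=\langle p,x\rangle^2.
\]
The compression to $\mathbb{R}_+p$ is thus a Riemannian submersion onto a half-line, which gives \eqref{eq:different} as in Section~\ref{sec:calc}. But $(K,F)$ is not standard, since otherwise $(K^*,F_*)$ would be, contrary to Corollary~\ref{cor:structured}.

Third, barrier metrics cannot be replaced by arbitrary complete Riemannian metrics. The interior of any homogeneous cone carries a simply transitive group of linear automorphisms \cite{Vinberg}. A right-invariant metric on this group gives a distance for which $d(x,Tx)=d(y,T^{-1}y)$ for all $x,y$ and all $T$ in the group. Since $b\preceq Ta$ if and only if $T^{-1}b\preceq a$, this distance satisfies \eqref{eq:same}.

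\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section $F$ is a barrier on a proper cone $K\subseteq V$. Section~\ref{sec:norms} shows that each of (i) and (ii) implies (iii). The main implication, from (iii) to (iv), occupies Sections~\ref{sec:compress}--\ref{sec:induction}. The remaining statements are proved in Section~\ref{sec:calc}.

\subsection{From distances to norms}\label{sec:norms}

Only the first-order behavior of the distance matters at this stage, a fact we will need for Corollary~\ref{cor:structured}.

\begin{lemma}\label{lem:first}
Let $d$ be a distance on $K^\circ$ that induces the usual topology and satisfies $d(x,z)/\|z-x\|_x\to1$ as $z\to x$, for each $x$. If \textup{(i)} or \textup{(ii)} holds with $d$ in place of $\delta_F$, then \eqref{eq:C} holds.
\end{lemma}
\begin{proof}
For every $y\in K^\circ$ and $p\in V^*$, the assumptions on $d$ give, as $t\downarrow0$,
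\begin{equation}\label{eq:firstorder}
d(y,z_t)\le t+o(t)\quad\Longrightarrow\quad|\langle p,z_t-y\rangle|\le t\|p\|_y^*+o(t).
\end{equation}
Let $u\in K$ and $p\in K^*$ be nonzero with $\langle p,u\rangle=0$, and put $y=x+u$. Choose $h,k\in V$ with
\[
\|h\|_x=\|k\|_y=1,\qquad\langle p,h\rangle=\|p\|_x^*,\qquad\langle p,k\rangle=\|p\|_y^*.
\]

Assume (i). Take $a=y$ and $b=x+th$. Since $x\in\Omega_+(a)$, both sides of \eqref{eq:same} are at most $t+o(t)$. So there are points $z_t\succeq x+th$ with $d(y,z_t)\le t+o(t)$. They satisfy $\langle p,z_t-y\rangle\ge t\|p\|_x^*$, and \eqref{eq:firstorder} yields $\|p\|_x^*\le\|p\|_y^*$. Next take $a=y-tk$ and $b=x$. Since $y\in\Omega_-(b)$, there are points $z_t\preceq y-tk$ with $d(x,z_t)\le t+o(t)$. They satisfy $\langle p,x-z_t\rangle\ge t\|p\|_y^*$, which gives the opposite inequality.

Assume (ii), and take $E=K^*\cap u^\perp$ and $a=\pi(x-th)$. Since $\pi(x)=\pi(y)$, we have $\Omega_-(x)=\Omega_-(y)$, and hence
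\[
d\bigl(y,\Omega_+(a)\bigr)=d\bigl(x,\Omega_+(a)\bigr)\le t+o(t).
\]
As $p\in E$, every $z\in\Omega_+(a)$ satisfies $\langle p,y-z\rangle\ge t\|p\|_x^*$. So $\|p\|_x^*\le\|p\|_y^*$ by \eqref{eq:firstorder}. Exchanging $(x,h)$ and $(y,k)$ gives equality.
\end{proof}

\subsection{Compressing a barrier}\label{sec:compress}

For matrices, \eqref{eq:C} says that the norm at $B$ of a covector supported on the leading block does not depend on the trailing block $B_{22}$. Self-concordance will remove the dependence on the off-diagonal block too. In the next two lemmas, $E=K^*\cap u^\perp$ is a nontrivial exposed face with span $W$ and compression $\pi$.

\begin{lemma}\label{lem:submersion}
Assume \eqref{eq:C}. For each $p\in W$, the norm $\|p\|_x^*$ depends only on $\pi(x)$.
\end{lemma}
\begin{proof}
Put $\varphi(x)=(\|p\|_x^*)^2$. Quadratic forms that agree on $E$ agree on $W$, so \eqref{eq:C} gives $\varphi(x+tu)=\varphi(x)$ for all $x\in K^\circ$ and $t\ge0$. Fix $x$ and let $\xi=\varphi'(x)\in V^*$. Then at $y=x+tu$,
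\[
\xi=\varphi'(y)=-F'''(y)[h,h,\,\cdot\,],\qquad\text{where } h=F''(y)^{-1}p.
\]
By Theorem~\ref{thm:NN}(a), $\|\xi\|_y^*\le2\varphi(y)=2\varphi(x)$, a bound independent of $t$.

Let $s_t=-F'(x+tu)$. The local norm of $F_*$ at $s_t$ is $\|\cdot\|_y^*$. So Theorem~\ref{thm:NN}(a), applied to $F_*$, provides $\varepsilon>0$ such that $s_t\pm\varepsilon\xi\in K^*$ for all $t\ge0$. By \eqref{eq:nu},
\[
\langle s_t,x\rangle+t\langle s_t,u\rangle\le\nu,
\]
and both terms are nonnegative. Hence $s_t$ stays bounded as $t\to\infty$ and has a limit point $s\in E$. The vectors $s\pm\varepsilon\xi$ lie in $K^*$ and their sum annihilates $u$, so both lie in $E$. Therefore $\xi\in W$. It follows that $\varphi$ is constant on the fibers of $\pi$ in $K^\circ$, which are convex.
\end{proof}

\begin{lemma}\label{lem:schur}
Assume \eqref{eq:C}. There is a barrier $F_E$ on $K_E$ with the following properties.
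\begin{enumerate}[\upshape (a)]
\item Its dual norm satisfies $\|p\|^*_{\pi(x)}=\|p\|^*_x$ for all $p\in W$ and $x\in K^\circ$.
\item For every $s_0\in(K^*)^\circ$ there is $v\in s_0+W$ such that
\[
(s_0+W)\cap(K^*)^\circ=v+E^\circ.
\]
If $s=-F'(x)$ lies in this set, then $s-v=-F_E'(\pi(x))$.
\item The pair $(K_E,F_E)$ satisfies \eqref{eq:C}.
\end{enumerate}
\end{lemma}

For matrices, $s-v$ is the Schur complement, or shorted operator \cite{AT}, of $s$.

\begin{proof}
Fix $s_0$. The function $\Gamma(w)=F_*(s_0+w)$ is a barrier on $D=\{w\in W:s_0+w\in(K^*)^\circ\}$, and the recession cone of $\overline D$ is $E$. If $s_0+w=-F'(x)$, then
\[
-\Gamma'(w)=\pi(x),\qquad\Gamma''(w)[p,p]=(\|p\|_x^*)^2.
\]
By Theorem~\ref{thm:NN}(c), $\Gamma_*$ is self-concordant on $K_E^\circ$, and $w(y)\coloneqq-\Gamma_*'(y)$ maps $K_E^\circ$ onto $D$. The dual norm of $\Gamma_*$ at $y$ equals $\|p\|_x^*$ for one $x$ with $\pi(x)=y$, and so for every such $x$ by Lemma~\ref{lem:submersion}.

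We show that adding a linear function makes $\Gamma_*$ a barrier. Its norm at $\pi(x)$ is the quotient norm of $\|\cdot\|_x$. So \eqref{eq:nu} and \eqref{eq:scale} give
\[
\|y\|_y\le\nu,\qquad\Gamma_*''(ty)\le\nu^2t^{-2}\,\Gamma_*''(y),
\]
the latter as quadratic forms. Consequently
\[
\Bigl\|\frac{d}{dt}w(ty)\Bigr\|_y^*=\|\Gamma_*''(ty)y\|_y^*\le\nu^3t^{-2}.
\]
Thus $w(ty)$ has a limit $w_0$ as $t\to\infty$, and $\|w(y)-w_0\|_y^*\le\nu^3$. The limit does not depend on $y$, because the derivative $-t\Gamma_*''(ty)$ of $y\mapsto w(ty)$ tends to zero locally uniformly. Hence $F_E\coloneqq\Gamma_*+\langle w_0,\cdot\rangle$, for which $-F_E'=w-w_0$, is a barrier satisfying (a). By Lemma~\ref{lem:cone} it is independent of $s_0$ up to a constant.

By Theorem~\ref{thm:NN}(c), the range of $-F_E'$ is $E^\circ$. So $D=w_0+E^\circ$, and (b) holds with $v=s_0+w_0$.

For (c), let $\bar u\in K_E$. We claim that $\bar u\in\pi(K)$. Since $\langle v,u\rangle=\langle s_0,u\rangle>0$, we have $v\notin W$, and $tv+w\mapsto\langle w,\bar u\rangle$ is a well-defined linear functional on $\mathbb{R}v\oplus W$. If $tv+w\in(K^*)^\circ$, then pairing with $u$ shows that $t>0$, and (b) shows that $w\in E$. So the functional is nonnegative on the intersection of $K^*$ with this subspace, which meets $(K^*)^\circ$. By the Hahn--Banach theorem it extends to a functional that is nonnegative on $K^*$, that is, to some $\tilde u\in K$ with $\pi(\tilde u)=\bar u$.

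If now $p\in E$ and $\langle p,\bar u\rangle=0$, then $\langle p,\tilde u\rangle=0$, and
\[
\|p\|^*_{\pi(x)+\bar u}=\|p\|^*_{x+\tilde u}=\|p\|^*_x=\|p\|^*_{\pi(x)}.\qedhere
\]
\end{proof}

\subsection{Recognizing a Jordan algebra}\label{sec:recognize}

Call $F$ \emph{quadratic} if the entries of $F''(x)^{-1}$ are quadratic forms in $x$. Recovering a Jordan algebra from its inversion map is classical \cite{Koecher,Springer}. We include a short proof of the version we need.

\begin{lemma}\label{lem:quadratic}
If $F$ is quadratic, then $(K,F)$ is standard.
\end{lemma}
\begin{proof}
Write $P(x)=F''(x)^{-1}$, extended to $V$ as a polynomial, and $j=-F'$. Since $F''(tx)=t^{-2}F''(x)$ and $F'(tx)\to0$, we have $j(x)=\int_1^\infty F''(tx)x\,dt=F''(x)x$. Thus $j$ is rational and
\begin{equation}\label{eq:j}
P(x)j(x)=x,\qquad j'(x)=-P(x)^{-1}.
\end{equation}
Fix $e\in K^\circ$ and identify $V^*$ with $V$ by the inner product $F''(e)$. Define $L(a)$ by
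\[
P(e+ta)=I+2tL(a)+t^2P(a),
\]
and put $ab=L(a)b$. Then $L(e)=I$ and $\langle ab,c\rangle=-\frac12F'''(e)[a,b,c]$. So the product is commutative with unit $e$, and each $L(a)$ is self-adjoint.

Expand $j(e+a)=\sum_k(-1)^kj_k(a)$ into homogeneous terms, with $j_0=e$ and $j_1=a$. By \eqref{eq:j}, $P(e+ta)$ sends $j(e+ta)$ to $e+ta$ and $\frac{d}{dt}j(e+ta)$ to $-a$. Comparing powers of $t$ gives, for $k\ge2$,
\begin{align*}
j_k-2L(a)j_{k-1}+P(a)j_{k-2}&=0,\\
kj_k-2(k-1)L(a)j_{k-1}+(k-2)P(a)j_{k-2}&=0.
\end{align*}
Hence $j_k=L(a)j_{k-1}=P(a)j_{k-2}$. In particular $j_3(a)=aa^2$, whose derivative is $L(a^2)+2L(a)^2$. The terms of degree two in $j'(e+a)=-P(e+a)^{-1}$ show that this derivative also equals $4L(a)^2-P(a)$. Therefore
\[
P(a)=2L(a)^2-L(a^2).
\]
It follows that $j_4=P(a)a^2=2j_4-a^2a^2$, so $j_4(a)=a^2a^2$. Its derivative $4L(a^2)L(a)$ is self-adjoint because $j$ is a gradient. Hence $L(a)$ commutes with $L(a^2)$, and $V$ is a Euclidean Jordan algebra with quadratic representation $P$.

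By Theorem~\ref{thm:jordan}(a) and \eqref{eq:j}, $K^\circ$ lies in the interior of the cone of squares, and $F=-\sum_ic_i\log\det x_i+\mathrm{const}$ on $K^\circ$. Since $F$ tends to $\infty$ at $\partial K$, no point of $\partial K$ is interior to the cone of squares. So the two cones coincide.
\end{proof}

The next lemma covers the case in which induction gives no information, as happens for a strictly convex cone.

\begin{lemma}\label{lem:lorentz}
Assume \eqref{eq:C} and $N=\dim V\ge3$. Suppose that a nonempty relatively open subset $U$ of $\partial K^*$ consists of vectors spanning exposed rays. Then $F$ is quadratic.
\end{lemma}
\begin{proof}
We may take $U$ connected. It is a topological manifold of dimension $N-1\ge2$, so it contains nonproportional vectors. For $r\in U$, Lemma~\ref{lem:submersion} gives a $C^1$ function $\phi_r$ on $(0,\infty)$ with
\[
\|r\|_x^*=\phi_r(\langle r,x\rangle).
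\]
Differentiating the square of this equation in $x$, we find that the unit vector $h=F''(x)^{-1}r/\|r\|_x^*$ satisfies
\[
F'''(x)[h,h,\,\cdot\,]=-2\phi_r'(\langle r,x\rangle)\,F''(x)[h,\,\cdot\,].
\]
So $h$ is a critical point of the cubic form $F'''(x)$ on the unit sphere of $\|\cdot\|_x$, with critical value $-2\phi_r'(\langle r,x\rangle)$. A polynomial has only finitely many critical values on a sphere, and $h$ depends continuously on $r$. Hence $c(x)\coloneqq\phi_r'(\langle r,x\rangle)$ does not depend on $r\in U$. Being a function of each of two independent linear forms, $c$ is locally constant, and so constant. Theorem~\ref{thm:NN}(a) gives $0<\phi_r(t)\le t$. Therefore $\phi_r(t)=ct$ with $c>0$.

It follows that for every $x\in K^\circ$ the quadratic form
\[
Q_x(\xi)=c^2\langle\xi,x\rangle^2-(\|\xi\|_x^*)^2
\]
vanishes on $U$. It is negative definite on the hyperplane $x^\perp$ and has two independent zeros, so its signature is $(1,N-1)$. Fix $x_0\in K^\circ$. By invariance of domain, $U$ is open in the null cone of $Q_{x_0}$. Since $N\ge3$, every quadratic form vanishing on $U$ is a multiple of $Q_{x_0}$. So $Q_x=\lambda(x)Q_{x_0}$ for a positive $C^1$ function $\lambda$.

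Choose dual coordinates in which $Q_{x_0}$ has matrix $J=\diag(1,-1,\dots,-1)$, and put $\rho=x^\tp Jx$. Then
\begin{equation}\label{eq:rankone}
F''(x)^{-1}=c^2xx^\tp-\lambda J,\qquad F''(x)=-\lambda^{-1}J+\beta\,Jxx^\tp J,\qquad\beta=\frac{c^2}{\lambda(c^2\rho-\lambda)}.
\end{equation}
Here $c^2\rho\ne\lambda$, since otherwise $F''(x)^{-1}$ would annihilate $Jx$. At a given $x$, for every $z$ with $z^\tp Jx=0$,
\[
F'''(x)[h,k,z]=\lambda^{-2}d\lambda(h)\,z^\tp Jk+\beta\,(x^\tp Jk)(z^\tp Jh).
\]
Symmetry in $h$ and $k$ says that, for $z\ne0$, the covector $\lambda^{-2}d\lambda-\beta x^\tp J$ is a multiple of $z^\tp J$. As $z$ ranges over a space of dimension at least two, this covector vanishes. Equivalently, $2(c^2\rho-\lambda)\,d\lambda=c^2\lambda\,d\rho$, which says that $(c^2\rho-2\lambda)/\lambda^2$ is constant.

For nonzero $\xi\in x^\perp$ we have $(\|\xi\|_{tx}^*)^2=-\lambda(tx)Q_{x_0}(\xi)$. So by \eqref{eq:scale}, $\lambda(tx)/t^2$ stays between two positive constants. Letting $t\to\infty$ shows that $(c^2\rho-2\lambda)/\lambda^2=0$. Thus $\lambda=c^2\rho/2$, and $F$ is quadratic by \eqref{eq:rankone}.
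\end{proof}

\subsection{Induction on the dimension}\label{sec:induction}

We can now show that (iii) implies (iv).

\begin{lemma}\label{lem:induction}
If \eqref{eq:C} holds, then $(K,F)$ is standard.
\end{lemma}
\begin{proof}
We use induction on $N=\dim V$. The case $N=1$ holds by definition, so let $N\ge2$. By Lemma~\ref{lem:schur}(c) and the induction hypothesis, $(K_E,F_E)$ is standard for every nontrivial exposed face $E$. By Lemma~\ref{lem:schur}(a), the conclusions of Lemma~\ref{lem:standard} then hold for the inner products $\langle\cdot,\cdot\rangle_x^*$ of $F$ on each such face of dimension at least two. There are three cases.

\emph{Case 1: some extreme vector $p$ of $K^*$ is orthogonal, at every $x$, to all extreme vectors not proportional to it.} The extreme vectors generate $K^*$. So $K^*$ is the direct sum of $E=\mathbb{R}_+p$ and the cone $E'$ generated by the other extreme rays. Both are nontrivial exposed faces, their spans are orthogonal at every $x$, and $K=K_E\times K_{E'}$. The barriers $F$ and $F_E+F_{E'}$ have the same Hessian and so differ by a constant. Hence $(K,F)$ is standard.

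This case always occurs when $N=2$. Indeed, let $p,q$ generate $K^*$, take $E=\mathbb{R}_+q$, and write $s=-F'(x)=\alpha p+\gamma q$. In Lemma~\ref{lem:schur}(b) we have $v=\alpha p$, so $-F_E'(\pi(x))=\gamma q$. Thus $F_*'(s)[q]=-\langle q,x\rangle$ does not depend on $\alpha$, and $\langle p,q\rangle_x^*=F_*''(s)[p,q]=0$.

From now on we assume that Case~1 does not occur, so that $N\ge3$.

\emph{Case 2: the sum of any two extreme vectors lies in $\partial K^*$.} Then any two extreme vectors $p,q$ lie in a common nontrivial exposed face. If they are nonproportional, $\langle p,q\rangle_x^*$ is a quadratic form in $x$, possibly zero, by Lemma~\ref{lem:standard}(a). Since Case~1 does not occur, each $p$ has a nonproportional partner $q$ for which this form is nonzero. By the same lemma, $\langle p,p\rangle_x^*$ is a quadratic form as well. The extreme vectors span $V^*$, so $F$ is quadratic and Lemma~\ref{lem:quadratic} applies.

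\emph{Case 3: there are extreme vectors $p,q$ with $p+q\in(K^*)^\circ$.} Let $E$ be any nontrivial exposed face containing $q$, and note that $p\notin E$. Lemma~\ref{lem:schur}(b) with $s_0=p+q$ gives
\[
(p+W)\cap(K^*)^\circ=v+E^\circ,\qquad\text{and hence}\qquad(p+W)\cap K^*=v+E.
\]
So $p=v+w$ with $v\in K^*$ and $w\in E$. As $p$ is extreme and not in $E$, we have $w=0$ and $v=p$. Therefore $q\in E^\circ$, and since $q$ is extreme, $E=\mathbb{R}_+q$.

We claim that every point of $\partial K^*$ near $q$ spans an exposed ray. Otherwise there are points $q_k\to q$ lying in faces $E_k=K^*\cap u_k^\perp$ of dimension at least two, where $u_k\in K$ has length one in some fixed norm. Fix $x_0\in K^\circ$. By Lemma~\ref{lem:standard}(b), each $E_k$ contains a pair of vectors orthonormal for $\langle\cdot,\cdot\rangle_{x_0}^*$. Along a subsequence these pairs converge and $u_k\to u\ne0$. Then $K^*\cap u^\perp$ is a nontrivial exposed face containing both $q$ and an orthonormal pair. This contradicts the previous paragraph and proves the claim. Lemmas~\ref{lem:lorentz} and~\ref{lem:quadratic} now show that $(K,F)$ is standard.
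\end{proof}

\subsection{Calculating the distances}\label{sec:calc}

It remains to show that (iv) implies (i) and (ii), which we do together with Proposition~\ref{prop:formula}.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:formula}]
By Lemmas~\ref{lem:first} and~\ref{lem:induction}, each of (i) and (ii) implies (iii), and (iii) implies (iv). Let $(K,F)$ be standard.

First take $E=K^*$ and $F_E=F$. The sets $\Omega_\pm$ are products and squared distances add over the factors, so we may assume that $K$ is irreducible. On a half-line, both sides of \eqref{eq:same} equal $\max\{0,\int_a^b\sqrt{F''}\}$. Otherwise $F=-c\log\det+\mathrm{const}$, and after applying $P(a^{-1/2})$ we may assume that $a=e$. The map $z\mapsto P(b^{1/2})z^{-1}$ is an order-reversing isometric involution exchanging $e$ and $b$. It carries $\Omega_-(b)$ onto $\Omega_+(e)$, which proves \eqref{eq:same}.

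The value is found as in \cite{LSY}. If $z\succeq b$, then $\lambda_j(z)\ge\lambda_j(b)$ for all $j$, so
\[
\delta_F(e,z)^2\ge c\sum\nolimits_j\max\{0,\log\lambda_j(b)\}^2.
\]
Equality holds when $z$ is obtained from $b$ by replacing each eigenvalue $\lambda$ with $\max\{1,\lambda\}$. This proves (i), and hence (iii).

Now let $E$ be nontrivial. The pair $(K_E,F_E)$ of Lemma~\ref{lem:schur} is standard by Lemma~\ref{lem:induction}. By Lemma~\ref{lem:schur}(a), $\pi:K^\circ\to K_E^\circ$ is a Riemannian submersion, so it does not increase lengths. Since $\delta_F$ is complete, every piecewise smooth curve starting at $\pi(b)$ has a horizontal lift of the same length starting at $b$. Therefore
\[
\delta_F\bigl(b,\Omega_+(a)\bigr)=\delta_{F_E}\bigl(\pi(b),\{y\in K_E^\circ:y\preceq a\}\bigr).
\]
The case of equal dimensions, applied to $(K_E,F_E)$, shows that the right side equals $\delta_{F_E}(a,\Omega_-(b))$ and has the stated value.
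\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:structured}]
Let $F$ be the restriction of $-\log\det$ to $\mathcal{L}_{++}$. The restriction of $\delta_2$ satisfies the assumptions of Lemma~\ref{lem:first}. So (a) implies (b) by Lemmas~\ref{lem:first} and~\ref{lem:induction}.

Assume (b). Since $F$ is logarithmically homogeneous, its half-line terms are logarithms, so $F$ is quadratic. Take $e=I$ in the proof of Lemma~\ref{lem:quadratic}. The inner product is then $\tr(AB)$, and $j(X)=\Pi(X^{-1})$, where $\Pi$ is the orthogonal projection onto $\mathcal{L}$. So $j_k(A)=\Pi(A^k)$, with ordinary matrix powers. That proof gives $j_2=L(A)A$ and $j_3=L(A)j_2$ with $L(A)$ self-adjoint. Hence, in the Frobenius norm,
\[
\|A^2\|^2=\tr(A^4)=\langle j_3(A),A\rangle=\|j_2(A)\|^2=\|\Pi(A^2)\|^2.
\]
This forces $A^2\in\mathcal{L}$, which is (c).

Assume (c). Then $\mathcal{L}$ is closed under $(X,Y)\mapsto XY+YX$, and hence under $(X,Y)\mapsto XYX$ and real functional calculus. So it contains $M=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. The map $X\mapsto MX^{-1}M$ is an order-reversing involution of $\mathcal{L}_{++}$ that preserves $\delta_2$ and exchanges $A$ and $B$. This gives (a).
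\end{proof}

\end{document}
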